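\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Net}{\mathcal{N}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\Ops}{\mathit{Ops}}
\newcommand{\snd}[1]{{!}#1}
\newcommand{\rcv}[1]{{?}#1}
\newcommand{\need}{\mathsf{need}}
\newcommand{\link}{\mathsf{link}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Fin}{Fin}
\newcommand{\problembox}[3]{\par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{\emph{#1}\\
  \textbf{Input:} #2\\ \textbf{Question:} #3}}\par\medskip}

\begin{document}

\title{Liveness in Static Broadcast Networks\\ with Lossy Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study networks of identical finite-state clients placed on an arbitrary finite undirected graph.
The graph never changes, and a broadcast reaches either all neighbors of the sender or none.
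Coverability in this model is known to coincide with coverability in reconfigurable networks.
Synchronization and liveness do not, and to our knowledge their decidability was open.
We show that \emph{Synchronization}, \emph{Liveness Verification}, and \emph{Fair Liveness Verification}, which ask for a suitable computation on some graph, are all $\PT$-complete.
For synchronization, the clients may even be pushdown automata.
For the liveness problems, one may require that every client that sends infinitely often has infinitely many messages delivered.
Model checking against per-client LTL specifications takes time polynomial in the network and exponential in the specification.

The algorithms rest on a result about infinite linear systems.
Unknowns and equations are indexed by tuples of rationals, coefficients depend only on the order of the entries, and every unknown occurs in finitely many equations.
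We compute which unknowns are positive in some finitely supported non-negative solution.
For tuples of bounded length, this takes polynomial time.
\end{abstract}

\section{Introduction}

A parameterized system runs the same program on an unknown number of clients, and verifying it means reasoning about all instances at once.
In a wireless network, the instances differ in a second respect.
The clients form a graph, the topology, and a message is heard only by the neighbors of its sender.
A protocol should be correct on every such graph.

Broadcast networks model this situation by finite automata that send and receive messages~\cite{DSZ10}.
If the topology is static and communication is reliable, even coverability, the question whether some client can reach a given state, is undecidable~\cite{DSZ10}.
The usual remedy is to let the topology change arbitrarily between steps.
In these \emph{reconfigurable} networks, each message goes to a freely chosen set of receivers, and verification becomes tractable.
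Coverability is in $\PT$~\cite{DSTZ12}, and so is synchronization, where all clients have to be in a final state simultaneously~\cite{Fou15}.
Chini, Meyer, and Saivasan~\cite{CMS19} gave polynomial-time algorithms for liveness and fair liveness and derived model checking procedures from them.

These results depend on the fact that no client is ever forced to hear a message.
In effect, there is no topology left.
We ask whether they survive when the topology is static and the only source of unreliability is that a transmission may fail as a whole.
This semantics is due to Bertrand, Bouyer, and Majumdar~\cite{BBM21}, who proved that it yields the same coverable states as reconfiguration.
Beyond coverability, the two semantics differ (Example~\ref{ex:triangle}).
A client that listens to a neighbor is also heard by that neighbor, for the whole computation.
This imposes constraints on the number of clients and on the order of their messages.
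As far as we know, neither synchronization nor liveness was known to be decidable in this model.

Our main result is that synchronization, liveness, and fair liveness are $\PT$-complete for static networks with lossy senders (Theorems~\ref{thm:sync} and~\ref{thm:live}).
In all three problems, the topology ranges over all finite undirected graphs.
Reconfigurable networks are the special case in which every state may ignore every message.
The algorithm for synchronization also handles pushdown clients.
The algorithms for liveness are for finite-state clients and can take \emph{fair loss} into account: a client that sends infinitely often gets infinitely many messages through.

The proof has two parts.
We first replace each client by twins that share its deliveries, until every client delivers exactly one message.
What remains is a question about graphs.
Is there a finite graph with ordered and labeled vertices in which every neighborhood, read from left to right, spells a word of a given language?
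We express this by an infinite system of linear equations whose unknowns are indexed by tuples of points in time.
The second part is an algorithm for the finitely supported non-negative solutions of such systems (Theorem~\ref{thm:lp}).
We show that if some unknowns are zero in all solutions, this is detected either by counting or by examining a first or last point in time.
The resulting algorithm is polynomial for tuples of bounded length.
The degree of the polynomial is large, and we have not tried to reduce it.

The result carries over to linear time temporal logic (LTL), interpreted on the runs of individual clients.
Both model checking problems of~\cite{CMS19}, and an assume-guarantee problem that contains them, can be solved for static networks with lossy senders in time polynomial in the network and exponential in the formulas (Theorem~\ref{thm:mc}).

\subsubsection*{Related Work}

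The closest works are~\cite{CMS19}, from which we take the liveness and model checking problems, and~\cite{BBM21}, from which we take the semantics.
The latter already uses silent twins and constructs witnesses for coverability in which every client delivers at most one message.
Lemma~\ref{lem:split} develops this idea.
Those witnesses have linear size and disregard a client once it has done its job, which is not possible for our problems.
Losses at the receivers amount to reconfiguration~\cite{DSZ12}.
Synchronization under constrained reconfiguration is studied in~\cite{BBM18}.
For reliable static networks, decidability results restrict the topology~\cite{DSZ10,EFM99} or the clients~\cite{GSS24}.
Liveness with reliable broadcasts is undecidable on cliques~\cite{EFM99}, but decidable there for wait-only clients~\cite{GSS25}.
For liveness with a shared register, see~\cite{DEGM15,FMW16}.

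Our linear systems are orbit-finite in the sense of sets with atoms.
Hofman and Lasota~\cite{HL18} treat ordered data when each equation is indexed by a single datum.
Ghosh, Hofman, and Lasota~\cite{GHL23} solve linear programs indexed by tuples of unordered data.
They average over permutations, which is not available in the presence of an order.
For tuples of ordered data, equations without sign constraints are decidable~\cite{GL24,YBK26}.
We need tuples, order, and sign constraints together, and know of no earlier algorithm for this combination.

Several ideas are borrowed.
Counting edges by linear equations is standard in finite model reasoning~\cite{PH07}.
Alternating a counting test with forward and backward saturations follows the algorithm of Fraca and Haddad for continuous Petri nets~\cite{FH15}.
Pestov's fixed-point theorem~\cite{Pes98} was applied to sets with atoms in~\cite{KKOT15}.
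The leading coordinate in Lemma~\ref{lem:nogreatest} is a known feature of invariant orders on tuples, see~\cite{BKL19}.
We find it by the pivot argument from proofs of Arrow's theorem~\cite{Gea05}.

\section{Static Broadcast Networks}
\label{sec:model}

We use the syntax of~\cite{CMS19} and the lossy semantics of~\cite{BBM21}.
A \emph{broadcast network} $\Net=(D,P)$ consists of a finite set $D$ of messages and a finite automaton $P=(Q,I,\delta)$, with initial states $I\subseteq Q$ and transitions $\delta\subseteq Q\times\Ops(D)\times Q$.
Here, $\Ops(D)$ contains a send $\snd a$ and a receive $\rcv a$ for each $a\in D$.
A \emph{run} is a finite or infinite path in $P$, and its \emph{label} is its sequence of operations.

A \emph{topology} is a finite non-empty simple undirected graph $H=(V,E)$.
Its vertices are the \emph{clients}, and a \emph{configuration} is a map $c\in Q^V$.
In a step $c\to c'$, some client $i$ takes a transition $(c[i],\snd a,c'[i])$, and one of two things happens.
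Either the message is \emph{lost} and no other client moves.
Or it is \emph{delivered}: every neighbor $j$ of $i$ takes a transition $(c[j],\rcv a,c'[j])$, and the remaining clients do not move.
In~\cite{BBM21}, every state has a receive transition for every message, so that delivery is always possible.
We allow this but do not require it.

A \emph{computation} $\pi$ is a sequence of consecutive steps on one topology.
It is \emph{initialized} if it starts in $I^V$.
The \emph{contribution} of a client is the run it performs in $\pi$.
For infinite $\pi$, let $\Inf(\pi)$ be the set of clients with an infinite contribution.
This set is never empty.
Given $F\subseteq Q$, let $\Fin(\pi)$ be the set of clients that are in $F$ in infinitely many configurations of $\pi$.
We say that $\pi$ has \emph{fair loss} if every client that sends infinitely often has infinitely many messages delivered.

In the \emph{reconfigurable} semantics, each step has an arbitrary set of receivers.
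To simulate it, add a loop $(q,\rcv a,q)$ for all $q$ and $a$, and read these loops as staying idle.
Every computation then becomes a reconfigurable computation, and every reconfigurable computation arises on a complete graph.
Without the loops, the two semantics behave differently.

\begin{example}\label{ex:triangle}
A client initially picks one of three roles and repeats it forever:
\[
A:\ \snd a\ \rcv b\ \rcv b\ \rcv c,\qquad
B:\ \rcv a\ \snd b\ \rcv c,\qquad
C:\ \rcv a\ \rcv b\ \snd c.
\]
Any other receive leads to a sink state without sends.
With reconfiguration, four clients in the roles $A,B,B,C$ can run forever.

On a static topology, there is no infinite computation.
Otherwise there would be a cycle of configurations.
Suppose that client $i$ completes $r_i$ rounds and has $d_i\le r_i$ messages delivered in the cycle.
Let $n_A$ be the sum of $d_ir_i$ over the clients in role $A$, and define $n_B$ and $n_C$ likewise.
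Sum $d_id_j$ over all edges between roles $A$ and $B$.
Grouping by the endpoint in $A$ gives $2n_A$, and grouping by the endpoint in $B$ gives $n_B$.
In the same way, $n_A=n_C$ and $n_B=n_C$.
So all three numbers vanish.
Nothing is delivered, no round is completed, and the cycle is empty.
If each role is played only once, the same count shows that the clients cannot all finish.
\end{example}

\section{Synchronization}
\label{sec:sync}

We begin with finite computations.
The tools developed for them will also solve the liveness problems.

\problembox{Synchronization}
{A broadcast network $\Net=(D,P)$ and a set $F\subseteq Q$.}
{Is there a topology with an initialized computation that ends with all clients in $F$?}

\begin{theorem}\label{thm:sync}
Synchronization is $\PT$-complete.
It remains in $\PT$ if $P$ is a pushdown automaton over $\Ops(D)$ and $F$ is a set of control states.
\end{theorem}

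For hardness, we reduce from the coverability of a state $f$ under reconfiguration, which is $\PT$-hard~\cite{DSTZ12}.
Add the loops described in Section~\ref{sec:model}, a fresh message $e$, the transition $(f,\snd e,f)$, and transitions $(q,\rcv e,f)$ for all $q$.
Let $F=\{f\}$.
If $f$ is coverable, we reach it on a complete graph and deliver $e$.
Conversely, $e$ cannot be sent before $f$ has been covered.

The upper bound cannot be obtained from small topologies.
Consider roles $0,\dots,n$ with $n\geq 1$, where role $j$ performs $\rcv a_{j-1}\,\rcv a_{j-1}\,\snd a_j\,\rcv a_{j+1}$ once, operations on $a_{-1}$ and $a_{n+1}$ are omitted, and other receives lead to a sink.
If all clients finish, counting edges shows that $a_{j-1}$ is delivered twice as often as $a_j$.
Hence, at least $2^n$ clients are needed.

We describe a computation by its deliveries.
A \emph{schedule} over an alphabet $\Sigma$ is a topology together with a finite sequence of \emph{events} $(i,a)\in V\times\Sigma$.
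We say that $i$ \emph{owns} the event $(i,a)$.
The \emph{view} of $i$ is the word over $\Ops(\Sigma)$ obtained by writing $\snd a$ for each event $(i,a)$, writing $\rcv a$ for each event $(j,a)$ of a neighbor $j$, and skipping the other events.
The delivered messages of a finite computation form its schedule.
A finite run \emph{fits} a word $w$ if $w$ results from the label of the run by erasing some sends.

\begin{lemma}\label{lem:fit}
Let $\sigma$ be a schedule over $D$ and let $\rho_i$ be a finite run for each client $i$.
There is a computation with schedule $\sigma$ and contributions $\rho_i$ if and only if each $\rho_i$ fits the view of $i$.
\end{lemma}
\begin{proof}
Given the computation, erase the lost sends.
Conversely, execute the events of $\sigma$ in order.
Before each event, its owner and the neighbors of the owner perform the erased sends that precede the corresponding operation in their runs.
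These messages are lost.
At the end, all clients perform and lose their remaining sends.
\qed
\end{proof}

A schedule is \emph{one-shot} if every client owns exactly one event.
The next lemma distributes the events of a client among twins.

\begin{lemma}\label{lem:split}
Let $\sigma$ be a schedule with events $(i_1,a_1),\dots,(i_n,a_n)$, $n\ge 1$.
There is a one-shot schedule with clients $1,\dots,n$ in which the view of $k$ is the view of $i_k$ in $\sigma$ with all sends erased, except the one for the $k$-th event.
\end{lemma}
\begin{proof}
Connect $k$ and $l$ if $i_k$ and $i_l$ are neighbors, and use the events $(1,a_1),\dots,(n,a_n)$.
Then $k$ receives the same events as $i_k$, and it sends only the $k$-th one.
\qed
\end{proof}

This leads to the following problem, which no longer mentions losses.

\problembox{Realizability}
{Context-free grammars for languages $L,L'\subseteq\Ops(\Sigma)^*$.}
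{Is there a one-shot schedule with all views in $L\cup L'$ and at least one view in $L'$?}

\begin{lemma}\label{lem:syncreal}
Synchronization reduces to Realizability in polynomial time, also for pushdown clients.
\end{lemma}
\begin{proof}
Let $\Sigma=D\cup\{\bot\}$ for a fresh symbol $\bot$.
Let $L=L'$ contain the words $w$ such that some run from $I$ to $F$ fits $w$ after all letters $\snd\bot$ and $\rcv\bot$ have been removed.
An automaton for $L$ is obtained from $P$ by adding an $\varepsilon$-copy of each send transition and loops for $\snd\bot$ and $\rcv\bot$.
It can be turned into a grammar in polynomial time.

Given a synchronizing computation, append an event $(i,\bot)$ for each client $i$ to its schedule.
All views are in $L$, and $L$ is closed under erasing sends.
So Lemma~\ref{lem:split} yields the required one-shot schedule.
Conversely, given such a schedule, remove the events with message $\bot$ and apply Lemma~\ref{lem:fit}.
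That lemma does not depend on the clients being finite-state.
\qed
\end{proof}

To solve Realizability, we let the events happen at rational \emph{times}.
An edge between clients with events at times $t$ and $r$ is seen from both ends, and the two ends must occur equally often.
This gives linear equations indexed by pairs of times.
We do not know how many times are needed, so we work with all of them.

A \emph{term} is an expression $p(t_1,\dots,t_k)$, where $p$ comes from a finite set of symbols with fixed arities and $t_1,\dots,t_k\in\QQ$.
Let $M$ be the vector space of finite rational combinations of terms.
Given a finite set $C\subseteq\QQ$ of \emph{constants}, let $G$ be the group of increasing bijections of $\QQ$ that fix each constant.
It acts on terms and, linearly, on $M$.
Every finite increasing partial map that is the identity on $C$ extends to an element of $G$.
Hence, the \emph{orbit} of a term is determined by its symbol and by the order relations among its times and the constants.
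The same holds for pairs of terms.
In both cases, there are finitely many orbits.

An \emph{ordered linear system} $\Sys$ consists of constants $C$, disjoint $G$-invariant sets of terms $X^+$ and $X^0$, and a vector $v_x\in M$ for each $x\in X=X^+\cup X^0$.
We require that $v_{gx}=gv_x$ for all $g\in G$, and that all times in $v_x$ occur in $x$ or in $C$.
The elements of $X^+$ are the \emph{constrained} unknowns, those of $X^0$ the \emph{free} unknowns.
The system is given by $C$ and by one pair $(x,v_x)$ for each orbit in $X$.
Its \emph{arity} is the largest arity of a symbol.
A \emph{solution} is a map $\lambda:X\to\QQ$ with finitely many non-zero values such that
\[
\sum_{x\in X}\lambda_x v_x=0\qquad\text{and}\qquad\lambda_x\ge 0\ \text{ for all }x\in X^+.
\]
An unknown $x\in X^+$ is \emph{usable} if $\lambda_x>0$ in some solution.
Since $G$ maps solutions to solutions, this is a property of the orbit of $x$.

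\begin{theorem}\label{thm:lp}
The usable orbits of an ordered linear system are computable.
For every fixed bound on the arity, they can be computed in polynomial time.
\end{theorem}

The theorem also covers a right-hand side $b\in M$: declare its times to be constants and ask whether a new nullary unknown with vector $-b$ is usable.
We prove the theorem in Section~\ref{sec:lp}.
Together with Lemma~\ref{lem:syncreal}, the following consequence completes the proof of Theorem~\ref{thm:sync}.

\begin{lemma}\label{lem:real}
Realizability is in $\PT$.
\end{lemma}
\begin{proof}
Restrict both languages to words with exactly one send.
Bring the grammars into Chomsky normal form, with disjoint non-terminals and start symbols $Z$ and $Z'$.
This takes polynomial time.

We build a system of arity four without constants or free unknowns.
A client whose event has message $a$ and time $t$ is said to have \emph{type} $(a,t)$.
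The term $\need_{a,A}(t,s,s')$ stands for a client of type $(a,t)$ that has to derive from $A$ the part of its view between the times $s$ and $s'$.
For $t\ne r$, we set
\[
e(a,t,b,r)=
\begin{cases}
\phantom{-}\link_{a,b}(t,r)&\text{if }t<r,\\
-\link_{b,a}(r,t)&\text{if }r<t.
\end{cases}
\]
For every type $(a,t)$ and all times $s<s'$, there are the following unknowns.
\begin{itemize}
\item A \emph{root} for each $A\in\{Z,Z'\}$, with vector $\need_{a,A}(t,s,s')$.
\item A \emph{branch} for each rule $A\to BB'$ and each $r$ with $s<r<s'$, with vector
\[
-\need_{a,A}(t,s,s')+\need_{a,B}(t,s,r)+\need_{a,B'}(t,r,s').
\]
\item A \emph{leaf at time $t$} for each rule $A\to\snd a$, provided that $s<t<s'$, with vector $-\need_{a,A}(t,s,s')$.
\item A \emph{leaf at time $r$} for each rule $A\to\rcv b$ and each $r\neq t$ with $s<r<s'$, with vector $-\need_{a,A}(t,s,s')+e(a,t,b,r)$.
\end{itemize}
There are polynomially many orbits.
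We claim that the instance is positive if and only if some root for $Z'$ is usable.
The lemma then follows from Theorem~\ref{thm:lp}.

Take a one-shot schedule as required and let its $k$-th event have time $k$.
Consider a client that sees the events at times $r_1<\dots<r_m$, including its own.
Choose times $s_0<r_1<s_1<\dots<r_m<s_m$ and a derivation tree of its view, from $Z'$ if possible.
Assign the interval $(s_{j-1},s_k)$ to the node that derives the letters $j$ to $k$.
This turns each node into a branch or a leaf, and we add the matching root.
Sum the vectors of these unknowns over all clients.
The $\need$-terms cancel within each tree.
The $\link$-terms cancel between the two ends of each edge.
So we have a solution that uses a root for $Z'$.

Conversely, scale such a solution to integers and regard it as a finite multiset of unknowns.
For each $\need$-term, match its positive occurrences with its negative ones.
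This gives every branch and every leaf a parent.
The children of a branch have strictly smaller intervals, so we obtain a forest that starts from the roots.
All unknowns of a tree have the same type $(a,t)$, and the tree is a derivation of a word in $L\cup L'$.
The times of its leaves increase strictly from left to right.
Its only send is $\snd a$, at time $t$.

The trees become the clients.
The equation for $\link_{a,b}(t,r)$ says that trees of type $(a,t)$ have as many leaves $\rcv b$ at time $r$ as trees of type $(b,r)$ have leaves $\rcv a$ at time $t$.
Match these leaves, and insert an edge for each matched pair.
The leaves of a tree have distinct times, so there are no loops and no parallel edges.
Give a client of type $(a,t)$ an event with message $a$, and sort the events by time, breaking ties arbitrarily.
No tie occurs among a client and its neighbors.
Hence, the view of each client is the word derived by its tree.
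\qed
\end{proof}

\section{Ordered Linear Systems}
\label{sec:lp}

We prove Theorem~\ref{thm:lp}.
Fix a system $\Sys$ of arity $d$ with $N$ orbits of unknowns.
We describe two tests that refute orbits.
The algorithm removes refuted orbits as long as there are any.
The main work is to show that the remaining orbits are usable.

\subsubsection*{Two Tests}
The first test forgets the times.
For $m\in M$, let $[m]$ record, for each orbit of terms, the sum of the coefficients of $m$ on that orbit.
Then $[v_x]$ depends only on the orbit $O$ of $x$, and we write $[v_O]$.
A \emph{count} is a family of rationals $z_O$, one for each orbit $O\subseteq X$, with $\sum_O z_O[v_O]=0$ and $z_O\ge0$ for $O\subseteq X^+$.
An orbit $O\subseteq X^+$ is \emph{refuted by counting} if $z_O=0$ in every count.
This can be checked by ordinary linear programming.

Counting is not enough.
The unknowns $x(s,t)$ with $s<t$ and vector $p(t)-p(s)$ pass the test.
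Yet they have no non-zero solution, because nothing cancels at the earliest time.
The second test generalizes this argument.

A \emph{gap} is one of the $|C|+1$ open intervals into which the constants divide $\QQ$.
Fix a gap $\Gamma$ and a time $u\in\Gamma$.
For $x$ in an orbit $O\subseteq X^+$, let $t_1<\dots<t_{m(O)}$ be the distinct times of $x$ in $\Gamma$, and set $t_{m(O)+1}=\infty$.
A \emph{key} $\kappa$ chooses a number $\kappa_O\in[1..m(O)+1]$ for each such orbit.
It assigns to $x$ the value $\kappa(x)=t_{\kappa_O}$.
The system $\Sys_\kappa$ has the constants $C\cup\{u\}$ and the same vectors as $\Sys$.
Its constrained and free unknowns are, respectively,
\[
\{x\in X^+\mid\kappa(x)=u\}\qquad\text{and}\qquad X^0\cup\{x\in X^+\mid\kappa(x)>u\}.
\]
Thus, unknowns before $u$ are forbidden, and unknowns after $u$ lose their sign constraint.
The key is \emph{blocking} if $\Sys_\kappa$ has no usable unknown.
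An orbit $O$ is \emph{refuted by a forward sweep} if $\kappa_O\le m(O)$ for some gap and some blocking key.
\emph{Backward sweeps} are defined in the same way with the order of $\QQ$ reversed.
By symmetry, we only discuss forward sweeps.

\begin{lemma}\label{lem:sound}
A refuted orbit is not usable.
\end{lemma}
\begin{proof}
Summing a solution over each orbit yields a count.
This settles the first test.
Now let $\kappa_O\le m(O)$ and let $\lambda$ be a solution that is positive somewhere on $O$.
The least value $\kappa(x)$ over all $x\in X^+$ with $\lambda_x>0$ lies in $\Gamma$.
After applying an element of $G$, we may assume that it is $u$.
Then $\lambda$ is a solution of $\Sys_\kappa$ that is positive on a constrained unknown.
So $\kappa$ is not blocking.
\qed
\end{proof}

There are exponentially many keys, but one for each gap suffices.

\begin{lemma}\label{lem:least}
Each gap has a pointwise least blocking key.
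It can be found by computing the usable orbits of at most $dN+1$ systems $\Sys_\kappa$.
\end{lemma}
\begin{proof}
Start with $\kappa_O=1$ for all $O$.
While $\Sys_\kappa$ has a usable unknown $x$, increment $\kappa_O$ for the $G$-orbit $O$ of $x$.
This is possible because $\kappa(x)=u$ is finite.
After at most $dN$ increments, $\kappa$ is blocking.

Let $\kappa'$ be any blocking key.
We show that $\kappa\le\kappa'$ is preserved.
Suppose that we increment $\kappa_O=\kappa'_O$ because of a solution $\lambda$ of $\Sys_\kappa$ with $\lambda_x>0$.
Every $y\in X^+$ with $\lambda_y\ne0$ satisfies $\kappa'(y)\ge\kappa(y)\ge u$.
If $\kappa'(y)=u$, then $\kappa(y)=u$ and thus $\lambda_y\ge0$.
So $\lambda$ is a solution of $\Sys_{\kappa'}$.
As $\kappa'(x)=u$, this contradicts the choice of $\kappa'$.
\qed
\end{proof}

The central fact is that no further test is needed.

\begin{lemma}\label{lem:complete}
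If some orbit in $X^+$ is not usable, then some orbit is refuted by counting or by a sweep.
\end{lemma}

Before proving the lemma, we derive Theorem~\ref{thm:lp}.
The \emph{dimension} of a system is the largest number of distinct non-constant times in a constrained unknown, or zero if there is no such unknown.
In dimension zero, sweeps refute nothing and are skipped.
Otherwise, every $\Sys_\kappa$ has smaller dimension than $\Sys$, since each of its constrained unknowns contains the new constant $u$.
So we can carry out all sweeps by recursion, using Lemma~\ref{lem:least}.
We remove the refuted orbits and repeat until nothing is refuted.
By Lemma~\ref{lem:sound}, this does not change the solutions.
By Lemma~\ref{lem:complete}, the remaining constrained orbits are usable.

There are at most $N+1$ rounds.
Each solves at most $N$ ordinary linear programs and makes at most $2(|C|+1)(dN+1)$ recursive calls.
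A new constant splits each orbit into at most $2d+1$ orbits and leaves the coefficients unchanged.
The recursion has depth at most $d$.
For fixed $d$, the running time is polynomial.

\subsubsection*{Completeness}
We turn to Lemma~\ref{lem:complete}.
Let $U\neq\emptyset$ be the set of constrained unknowns that are not usable.
For a finite system, Farkas' lemma would provide a linear function that is positive on the vectors of $U$ and zero on the others.
Here, we use an order instead, which can be chosen to be invariant.

We rely on Pestov's theorem~\cite{Pes98}.
Equip the group of increasing bijections of $\QQ$ with the topology of pointwise convergence, where $\QQ$ is discrete.
Then every continuous action of this group on a non-empty compact Hausdorff space has a fixed point.
Our group $G$ is a direct product of copies of this group, one for each gap.
It has the same property, because the fixed points of one factor form a non-empty compact set on which the other factors act.

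\begin{lemma}\label{lem:order}
There is a total preorder $\le$ on $M$ that is preserved by adding vectors, by multiplying with non-negative rationals, and by $G$, such that $v_x>0$ for $x\in U$ and $0\le v_x\le 0$ for $x\in X\setminus U$.
\end{lemma}
\begin{proof}
A cone is a non-empty subset of $M$ closed under sums and non-negative multiples.
Let $K$ be the cone generated by $v_x$ for $x\in X^+$ and $\pm v_x$ for $x\in X^0$, and let $W=K\cap-K$.
An unknown $x\in X^+$ is usable if and only if $-v_x\in K$.
So $v_x\notin W$ holds exactly for $x\in U$.

Let $\mathcal T$ be the set of cones $T\supseteq K$ with $T\cap-T=W$ and $T\cup-T=M$.
To see that it is non-empty, use Zorn's lemma to pick a maximal cone $T\supseteq K$ with $T\cap-T=W$.
Suppose that $m,-m\notin T$, and let $T'=T+\QQ_{\ge0}\,m$.
An equation $t+am=-(t'+a'm)$ with $t,t'\in T$ and $a,a'\ge 0$ implies $-(a+a')m\in T$, and hence $a=a'=0$.
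So $T'\cap-T'=W$, contradicting maximality.

The set $\mathcal T$ is defined by conditions that each involve finitely many vectors.
It is thus closed in the compact space $\{0,1\}^M$.
Since $K$ is invariant, $G$ acts on $\mathcal T$.
The action is continuous because each vector contains only finitely many times.
Let $T$ be a fixed point, and define $m\le m'$ by $m'-m\in T$.
\qed
\end{proof}

We compare the elements of $U$ by their order of magnitude.
Write $x\preceq y$ if $v_x\le nv_y$ for some $n\in\NN$.
This is a $G$-invariant total preorder on $U$.
Its strict part $x\prec y$ means that $nv_x<v_y$ for all $n\in\NN$.
We will show that counting succeeds if $U$ has a greatest element, and that a sweep succeeds otherwise.
For the first case, we need to know that counting is exact when signs are ignored.

\begin{lemma}\label{lem:average}
For every count $z$, there is a map $\mu:X\to\QQ$ with finitely many non-zero values, of arbitrary signs, such that $\sum_x\mu_xv_x=0$ and $\sum_{x\in O}\mu_x=z_O$ for every orbit $O$.
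\end{lemma}
\begin{proof}
We first claim that for every $n$ and every non-empty open interval of $\QQ$, there are $\beta_0,\dots,\beta_n$ with the following properties.
Each $\beta_k$ is a finite rational combination of strictly increasing $k$-tuples from the interval, $\beta_0$ is the empty tuple, and deleting the $i$-th entry of all tuples turns $\beta_k$ into $\beta_{k-1}$, for every $i\in[1..k]$.
In particular, the coefficients of $\beta_k$ sum to one.

The case $n=0$ is trivial.
For $n>0$, pick a point $p$ in the interval.
By induction, there are such sequences $\alpha_0,\dots,\alpha_{n-1}$ to the left of $p$ and $\gamma_0,\dots,\gamma_{n-1}$ to the right of $p$.
With concatenation extended linearly, define for $k\in[1..n]$
\[
\beta_k=\sum_{j=0}^{k-1}\alpha_j\,p\,\gamma_{k-1-j}\;-\;\sum_{j=1}^{k-1}\alpha_j\,\gamma_{k-j}.
\]
Then $\beta_1=p$ is as required.
For $k\ge2$, deleting the $i$-th entry turns the two sums into
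\[
\sum_{j=0}^{k-2}\alpha_j\,p\,\gamma_{k-2-j}+\alpha_{i-1}\gamma_{k-i}
\quad\text{and}\quad
\sum_{j=1}^{i-1}\alpha_j\gamma_{k-1-j}+\sum_{j=i-1}^{k-2}\alpha_j\gamma_{k-1-j}.
\]
The second expression equals $\sum_{j=1}^{k-2}\alpha_j\gamma_{k-1-j}+\alpha_{i-1}\gamma_{k-i}$.
So the difference is $\beta_{k-1}$, which proves the claim.

Now pick a representative $x_O$ of each orbit and let $m=\sum_Oz_Ov_{x_O}$.
Then $[m]=0$.
For each gap $\Gamma$, let $n_\Gamma$ be the number of distinct times in $\Gamma$ that occur in the representatives, and let $\beta^\Gamma_0,\dots,\beta^\Gamma_{n_\Gamma}$ be given by the claim.
For each choice of one tuple from every $\beta^\Gamma_{n_\Gamma}$, fix a $g\in G$ that maps these times to the chosen tuples.
Let $w_g$ be the product of the coefficients of the chosen tuples.
Then $\sum_gw_g=1$.

Let $y$ be a term of $m$ with $k_\Gamma$ distinct times in gap $\Gamma$.
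By the deletion property, $\sum_gw_g\,gy$ results from $y$ by substituting $\beta^\Gamma_{k_\Gamma}$ for these times, in every gap.
It therefore depends only on the orbit of $y$.
Since $[m]=0$, we get $\sum_gw_g\,gm=0$.
Define $\mu$ by placing weight $w_gz_O$ on $gx_O$, summed over all $g$ and $O$.
\qed
\end{proof}

\begin{lemma}\label{lem:greatest}
If $x_0$ is a greatest element of $(U,\preceq)$, then its orbit is refuted by counting.
\end{lemma}
\begin{proof}
Let $M_0$ be the subspace of all $m$ with $-nv_{x_0}\le m\le nv_{x_0}$ for some $n\in\NN$.
It contains every $v_x$.
For $m\in M_0$, define the real number
\[
f(m)=\inf\{r\in\QQ\mid m\le rv_{x_0}\}.
\]
For all rationals $r<f(m)<r'$, we have $rv_{x_0}\le m\le r'v_{x_0}$.
It follows that $f$ is linear and monotone, with $f(v_{x_0})=1$.
Applying first $g\in G$ and then $f$ to these inequalities for $m=v_x$ gives
\[
f(v_{gx})=\chi(g)\,f(v_x),\qquad\text{where }\chi(g)=f(v_{gx_0}).
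\]
Thus, $\chi$ is a homomorphism from $G$ to the multiplicative group of positive reals.
Since $\le$ is invariant, $\chi(g)$ depends only on the orbit of the pair $(x_0,gx_0)$.
So the image of $\chi$ is finite and hence equal to $\{1\}$.
This shows that $f(v_x)$ has a constant value $f_O\ge0$ on each orbit $O$.
On free orbits, $f_O=0$.

Let $z$ be a count and take $\mu$ from Lemma~\ref{lem:average}.
Then $0=f(\sum_x\mu_xv_x)=\sum_Oz_Of_O$.
All summands are non-negative, and $f_O=1$ for the orbit $O$ of $x_0$.
So $z_O=0$ for this orbit.
\qed
\end{proof}

If there is no greatest element, the magnitude of an unknown depends on its times.
We show that for the largest unknowns, a single time is decisive.
This time provides the key.

\begin{lemma}\label{lem:nogreatest}
If $(U,\preceq)$ has no greatest element, then some orbit is refuted by a sweep.
\end{lemma}
\begin{proof}
Call an orbit $O\subseteq U$ \emph{cofinal} if for every $y\in U$ there is an $x\in O$ with $y\prec x$.
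Any other orbit in $U$ has an upper bound in $U$.
As there are finitely many orbits and no greatest element, some orbit is cofinal.
If $O$ is cofinal and $O'\subseteq U$ is not, then some element of $O$ lies strictly above all of $O'$.
By invariance, every element of $O$ does.

\smallskip
\emph{Step 1: one orbit.}
Let $O$ be cofinal.
Identify $x\in O$ with the increasing tuple $(x_1,\dots,x_k)$ of its distinct non-constant times.
Then $O$ is the set of all strictly increasing tuples whose coordinates lie in prescribed gaps, a convex set.
We claim that there are a coordinate $j$ and a sign $\epsilon_O\in\{-1,1\}$ such that
\begin{equation}\label{eq:lead}
\epsilon_O\cdot(x'_j-x_j)>0\quad\text{implies}\quad x\prec x'\qquad\text{for all }x,x'\in O.
\end{equation}

Take $y^-\prec y$ in $O$.
Call a tuple \emph{generic} if none of its coordinates occurs in $y$.
If one coordinate of a tuple $x$ is shifted slightly to the left or to the right, giving $x^l$ and $x^r$, then $(x^l,x)$ and $(x,x^r)$ lie in the same orbit.
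So one of the two shifts is $\preceq x$ and the other is $\succeq x$.
Shifting coordinates one at a time, we thus find generic $z\preceq y^-$ and $z'\succeq y$.

We can transform $z$ into $z'$ within $O$ by changing one coordinate at a time.
First pass to the coordinatewise minimum, working from left to right, and then to $z'$, working from right to left.
All tuples on the way are generic.
Since $z\prec y\preceq z'$, two consecutive tuples satisfy $w\prec y\preceq w'$.
Let $j$ be the coordinate in which they differ, and let $\epsilon_O$ be the sign of $w'_j-w_j$.

Call a pair $(x,x')$ in $O$ \emph{close} if $\max(x_i,x'_i)<\min(x_{i+1},x'_{i+1})$ for all $i<k$.
The orbit of a close pair is determined by the signs of the differences $x'_i-x_i$.
The pair $(w,w')$ is close.
Sufficiently small perturbations of $w$ and $w'$ keep it close and, by genericity, preserve $w\prec y\preceq w'$.
They realize every pattern of signs that has $\epsilon_O$ in position $j$.
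This proves~\eqref{eq:lead} for close pairs.
For an arbitrary pair, divide the line segment from $x$ to $x'$ into equal pieces.
Along the segment, the distance between adjacent coordinates has a positive lower bound.
So the endpoints of each piece are close if the pieces are short enough, and~\eqref{eq:lead} follows by transitivity.
We call $h(x)=x_j$ the \emph{leading time} of $x$.

\smallskip
\emph{Step 2: two orbits.}
Let $O$ and $O'$ be cofinal, and let $x\in O$ and $y\in O'$ satisfy $h(x)\ne h(y)$ and $x\preceq y$.
Choose $g\in G$ that moves $h(x)$ in direction $\epsilon_O$ and $h(y)$ in direction $-\epsilon_{O'}$.
For all $x'\in O$ and $y'\in O'$ with $h(x')=h(x)$ and $h(y')=h(y)$, we obtain from~\eqref{eq:lead} that
\[
x'\prec gx\preceq gy\prec y'.
\]
The same argument applies with the two orbits exchanged.
Hence, whenever $h(x)\ne h(y)$, the comparison of $x$ and $y$ is strict, and its outcome depends only on the orbit of the pair $(h(x),h(y))$.

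Both outcomes occur.
Indeed, cofinality gives a strict inequality in either direction, and by~\eqref{eq:lead} we can increase the larger element to make the leading times distinct.
Therefore, the leading times of $O$ and $O'$ lie in the same gap, and $h(x)<h(y)$ and $h(x)>h(y)$ give opposite outcomes.
Suppose that the earlier leading time gives the larger element.
Then $h(x)<h(y)<h(x')$ implies $x'\prec y\prec x$, so $\epsilon_O=-1$, and likewise $\epsilon_{O'}=-1$.
In the other case, both signs are $1$.
So all cofinal orbits share one gap $\Gamma$ and one sign.
Reversing the order of $\QQ$ if necessary, we may assume that
\[
h(x)<h(y)\quad\text{implies}\quad y\prec x\qquad\text{for all $x,y$ in cofinal orbits.}
\]

\smallskip
\emph{Step 3: the key.}
Define a key for $\Gamma$ by $\kappa(x)=h(x)$ on the cofinal orbits and $\kappa(x)=\infty$ on the rest of $X^+$.
Suppose that $\Sys_\kappa$ has a solution $\lambda$ with $\lambda_x>0$ and $\kappa(x)=u$.
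A free unknown $y$ of $\Sys_\kappa$ lies outside $U$, or in an orbit that is not cofinal, or has $h(y)>u$.
In each case, $0\le nv_y<v_x$ for all $n\in\NN$.
So the finitely many free unknowns in $\lambda$ together contribute at least $-\frac12\lambda_xv_x$ to $\sum_y\lambda_yv_y$.
The constrained ones contribute at least $\lambda_xv_x$.
The sum is thus strictly positive, a contradiction.
Hence, $\kappa$ is blocking and refutes the cofinal orbits.
\qed
\end{proof}

Lemmas~\ref{lem:greatest} and~\ref{lem:nogreatest} prove Lemma~\ref{lem:complete}, and Theorem~\ref{thm:lp} follows.

\section{Liveness and Fair Liveness}
\label{sec:live}

We now consider infinite computations of finite-state clients.
The following problems are those of~\cite{CMS19}, posed for our semantics.

\problembox{Liveness Verification}
{A broadcast network $\Net=(D,P)$ and a set $F\subseteq Q$.}
{Is there a topology with an infinite initialized computation $\pi$ such that $\Fin(\pi)\ne\emptyset$?}

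\problembox{Fair Liveness Verification}
{A broadcast network $\Net=(D,P)$ and a set $F\subseteq Q$.}
{Is there a topology with an infinite initialized computation $\pi$ such that $\Inf(\pi)\subseteq\Fin(\pi)$?}

\begin{theorem}\label{thm:live}
Liveness Verification and Fair Liveness Verification are $\PT$-complete.
The same holds if $\pi$ is required to have fair loss.
\end{theorem}

Hardness follows from the reduction for Theorem~\ref{thm:sync}.
If $f$ is coverable, $e$ can be delivered forever with all clients in $f$.
Conversely, both problems require some client to reach $f$.

For the upper bound, we solve a more general problem.
Let $F,R\subseteq Q$ and $J\subseteq I$.
An infinite initialized computation $\pi$ is \emph{accepting} if $\Inf(\pi)\subseteq\Fin(\pi)$, every client outside $\Inf(\pi)$ ends in a state of $R$, and some client starts in $J$.

\begin{lemma}\label{lem:accept}
Given $\Net$, $F$, $R$, and $J$, one can decide in polynomial time whether some topology has an accepting computation, and whether some topology has an accepting computation with fair loss.
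\end{lemma}

Fair Liveness Verification is the case $R=Q$ and $J=I$.
For Liveness Verification, take two disjoint copies of $P$.
Let both $F$ and $R$ consist of all states of the first copy and the final states of the second, and let $J$ be the initial states of the second copy.
So it remains to prove Lemma~\ref{lem:accept}.
We treat both variants together.
Conditions in square brackets apply only under fair loss.

A \emph{lasso} is a pair $(\rho,\rho')$ of finite runs, where $\rho$ leads from $I$ to some state $q$ and $\rho'$ leads from $q$ to $q$.
It is \emph{good} if $\rho'$ is empty and $q\in R$, or if $\rho'$ is non-empty and visits $F$.
A \emph{witness} is an initialized computation $c_0\to^*c\to^+c$ in which some client starts in $J$ and the contributions of each client to the prefix and the cycle form a good lasso [and every client that sends in the cycle has a message delivered in the cycle].

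\begin{lemma}\label{lem:lasso}
There is an accepting computation [with fair loss] if and only if there is a witness.
\end{lemma}
\begin{proof}
Repeating the cycle of a witness gives such a computation.
Conversely, some configuration $c$ occurs infinitely often in a given computation $\pi$.
Choose an occurrence after the last move of every client outside $\Inf(\pi)$, and after the last send of every client that sends finitely often.
Choose a second occurrence so late that, in between, every client in $\Inf(\pi)$ has moved and visited $F$ [and every client that sends infinitely often has had a message delivered].
\qed
\end{proof}

The prefix and the cycle have to use the same topology.
We achieve this by running them side by side in a single schedule, with pairs of messages.
The pairs also preserve fair loss.
A twin that is created for a delivery in the prefix may keep sending in the cycle, and then it needs a delivery there as well.
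We let one event stand for both.

Let $\Sigma=(D\cup\{\bot\})^2$.
For $w\in\Ops(\Sigma)^*$, let $w^{(1)}$ and $w^{(2)}$ be its projections to the two components, with all letters $\snd\bot$ and $\rcv\bot$ removed.
A good lasso $(\rho,\rho')$ \emph{supports} $w$ if $\rho$ fits $w^{(1)}$ and $\rho'$ fits $w^{(2)}$ [and $w^{(2)}$ contains a send whenever $\rho'$ does].
Let $L$ be the set of words supported by a good lasso.
Let $L_J\subseteq L$ contain the words supported by one that starts in $J$, and $L_+\subseteq L$ those supported by one with non-empty $\rho'$.

These three languages have finite automata of polynomial size.
The automata guess the state $q$ and keep the current states of $\rho$ and $\rho'$.
A letter advances each run whose component is not $\bot$, and an $\varepsilon$-transition lets one run perform a send.
Four bits record whether $\rho'$ is non-empty, has visited $F$, and has sent, and whether $w^{(2)}$ contains a send.
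Hence, Lemma~\ref{lem:accept} follows from Lemmas~\ref{lem:real} and~\ref{lem:lasso} and the next statement.

\begin{lemma}\label{lem:pairs}
There is a witness if and only if both $(L,L_J)$ and $(L,L_+)$ are positive instances of Realizability.
\end{lemma}
\begin{proof}
Take a witness, and let $(i_1,a_1),\dots,(i_n,a_n)$ be the schedule of its prefix.
Write down $n+1$ copies of the schedule of the cycle, replacing each message $b$ by $(\bot,b)$.
For $k\in[1..n]$, modify the $k$-th copy as follows.
If $i_k$ owns an event in it, change the first component of one such event to $a_k$.
Otherwise, insert the event $(i_k,(a_k,\bot))$.
Finally, append $(i,(\bot,\bot))$ for every client $i$ that still owns no event.

In the resulting schedule, the first components form the schedule of the prefix, and the second components form that of the $(n+1)$-fold cycle.
Let $w$ be the view of a client $i$, and let $(\rho,\rho')$ be its contributions to these two computations.
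This is a good lasso, $\rho$ fits $w^{(1)}$, and $\rho'$ fits $w^{(2)}$.
Both facts remain true if we erase all but one send of $w$.
[If $\rho'$ contains a send, then $i$ owns an event in every copy of the cycle.
So no event was inserted or appended for $i$, and the second component of the remaining send is not $\bot$.]
Thus, Lemma~\ref{lem:split} yields a one-shot schedule with all views in $L$.
Every original client has at least one twin.
Hence, some view is in $L_J$ and some view is in $L_+$.

Conversely, take one-shot schedules for both instances.
Form the disjoint union of their topologies and concatenate their events.
This does not change any view.
Choose a supporting lasso $(\rho_i,\rho'_i)$ for each client $i$, such that some $\rho_i$ starts in $J$ and some $\rho'_i$ is non-empty.
Let $c[i]$ be the state in which $\rho_i$ ends.
Projecting the events to either component and dropping $\bot$ gives two schedules over $D$ on the same topology.
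By Lemma~\ref{lem:fit}, they belong to an initialized computation $c_0\to^*c$ with contributions $\rho_i$ and to a computation $c\to^+c$ with contributions $\rho'_i$.
[If $\rho'_i$ contains a send, then $i$ owns an event of the second schedule, which is a delivery.]
This is a witness.
\qed
\end{proof}

Fair loss is a condition on each client.
Our proof does not cover the stronger condition that a client delivers every single message $a$ that it sends infinitely often, since a twin keeps only one delivery per cycle.

\section{Model Checking Static Broadcast Networks}
\label{sec:mc}

We close with specifications in LTL, with the usual syntax and semantics.
Assume that $\Net$ comes with a map $\ell$ that assigns a set of atomic propositions to each state.
An infinite run through the states $q_0,q_1,\dots$ satisfies a formula if the word $\ell(q_0)\ell(q_1)\dots$ does.
An infinite computation $\pi$ \emph{satisfies} a formula if the contribution of every client in $\Inf(\pi)$ does.

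\problembox{Model Checking}
{A broadcast network $\Net=(D,P)$ and LTL formulas $\psi$ and $\varphi$.}
{On every topology, does every infinite initialized computation that satisfies $\psi$ also satisfy $\varphi$?}

With $\psi=\mathit{true}$, this is \emph{Fair Model Checking} in the sense of~\cite{CMS19}.
\emph{Sparse Model Checking} asks whether there always is some client in $\Inf(\pi)$ that satisfies a formula $\vartheta$.
Since $\Inf(\pi)\ne\emptyset$, it is the case $\psi=\neg\vartheta$ and $\varphi=\mathit{false}$.

\begin{theorem}\label{thm:mc}
Model Checking can be solved in time $2^{\mathcal O(|\psi|+|\varphi|)}\cdot|\Net|^{\mathcal O(1)}$.
The same holds if only computations with fair loss are considered.
\end{theorem}

We search for a counterexample by means of Lemma~\ref{lem:accept}.
For each formula $\vartheta$, one can construct in time $2^{\mathcal O(|\vartheta|)}$ a B\"uchi automaton $B_\vartheta$ that accepts exactly its models~\cite{VW86}.
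As in~\cite{CMS19}, let $P_\vartheta$ be the product of $P$ and $B_\vartheta$.
It has a transition $((q,p),o,(q',p'))$ if $(q,o,q')\in\delta$ and $B_\vartheta$ can move from $p$ to $p'$ on $\ell(q)$.
A pair is initial if both components are, and final if its second component is.

\begin{proof}
Use the disjoint union of $P$, $P_\psi$, and $P_{\psi\wedge\neg\varphi}$ as the client.
Let $R$ be the states of the first part, $F$ the final states of the other two parts, and $J$ the initial states of the third part.

Let $\pi$ satisfy $\psi$ but not $\varphi$.
Run the clients outside $\Inf(\pi)$ in the first part, one client of $\Inf(\pi)$ that violates $\varphi$ in the third part, and the remaining clients in the second part.
In the products, follow accepting runs of the B\"uchi automata.
The result is an accepting computation.

Conversely, consider an accepting computation.
The first part has no state in $F$, so its clients move finitely often.
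The other parts have no state in $R$, so their clients move infinitely often and visit $F$ infinitely often.
Some client is in the third part.
Projecting all states to $Q$ therefore gives a computation of $\Net$ that satisfies $\psi$ but not $\varphi$.

Both translations keep the topology and the deliveries, and hence preserve fair loss.
The new network has size $2^{\mathcal O(|\psi|+|\varphi|)}\cdot|\Net|$, so Lemma~\ref{lem:accept} gives the stated bound.
\qed
\end{proof}

\end{document}
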